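\documentclass[11pt]{llncs}
\usepackage{amsmath,amssymb,framed}

\newcommand{\E}{\mathbf{E}}
\newcommand{\veps}{\varepsilon}
\newcommand{\norm}[1]{\lVert #1 \rVert}
\newcommand{\dn}[1]{\lvert #1 \rvert_\delta}
\newcommand{\cost}{\mathrm{cost}}
\newcommand{\OPT}{\mathrm{OPT}}

\begin{document}

\title{Multiplicative Line Fitting from Row Lengths Alone}
\author{Claude}
\date{Autonomous unpublished manuscript}
\institute{}
\maketitle

\begin{abstract}
Jaiswal and Kumar showed that a constant number of rows of an $n\times d$ matrix, sampled by squared length, span a $(1+\veps)$-optimal least-squares line. We ask how many rows are needed for other loss functions when the rows must be chosen from their lengths alone. For the $\alpha$-th power of the distance, the answer is $\Theta(\veps^{-\max(1,\alpha-1)})$ for every $\alpha>0$. For the Huber, Cauchy and Tukey losses it is $\Theta(\veps^{-1}\log n)$. The latter bound is attained by keeping the $i$-th longest row with probability $\min(1,s/i)$, a rule that ignores the loss. With $O(\veps^{-2}\log^2 n)$ rows, one such sample serves all these robust losses at once.
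\end{abstract}

\pagestyle{plain}

\section{Introduction}
Let $A\in\mathbb{R}^{n\times d}$ have rows $a_1,\dots,a_n$ of lengths $L_i=\norm{a_i}$. Given a loss function $\phi$, the cost of the line through the origin and $u$ is
\[
\cost(u)=\sum_i \phi\bigl(\mathrm{dist}(a_i,\mathbb{R}u)\bigr).
\]
Write $\OPT$ for its minimum. For a set $S$ of rows, write $\cost(S)$ for its minimum over the span of $S$. The choice $\phi(t)=t^2$ gives rank-$1$ approximation in the Frobenius norm, for which the following is known.

\begin{theorem}[Jaiswal and Kumar~\cite{jk19}]\label{thm:jk}
Let $\phi(t)=t^2$. A set $S$ of $O(\veps^{-4})$ rows, drawn independently with probabilities proportional to $L_i^2$, satisfies $\E[\cost(S)]\le(1+\veps)\OPT$.
\end{theorem}

The sampler in this theorem never sees the direction of any row, and yet its guarantee is multiplicative. This suggests a question: \emph{for which losses are the lengths enough, and how many rows does one then need?}

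Call a randomised choice of $S$ \emph{length-based} if its distribution depends on $A$ only through $(L_1,\dots,L_n)$. It may depend on $\phi$ and $\veps$, and it need not pick rows independently. Let $N_\phi(n,\veps)$ be the smallest bound on $\E|S|$ under which a length-based rule achieves $\E[\cost(S)]\le(1+\veps)\OPT$ on every matrix with $n$ rows.

For $p\ge2$, say that $\phi$ has \emph{growth $p$} if $\phi(t)=\chi(t^p)$, where $\chi$ is continuous, concave, nondecreasing and not identically zero, with $\chi(0)=0$. The power $t^\alpha$ has growth $\max(2,\alpha)$. The usual robust losses have growth $2$. They include the Huber loss ($t^2$ for $t\le1$ and $2t-1$ afterwards), the Cauchy loss $\ln(1+t^2)$ and the Tukey loss $1-(1-t^2)_+^3$.

The loss matters for the following reason. A row at a small angle $\theta$ from a line pays about $\phi(\theta L_i)$. For a power, the relative importance of the rows does not depend on $\theta$. For the Huber loss with $L_i\propto i^{-3/4}$, the important rows are those with $\theta L_i$ near $1$, and the sampler does not know $\theta$. Our main result gives the price of this ignorance.

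\begin{theorem}[Main result]\label{thm:main}
The following hold for all sufficiently small $\veps$, with constants depending only on $\phi$.
\begin{enumerate}
\item[(a)] If $\phi(t)=t^\alpha$ with $\alpha>0$, and $n\ge\veps^{-\max(5,\alpha)}$, then
\[
N_\phi(n,\veps)=\Theta\bigl(\veps^{-\max(1,\alpha-1)}\bigr).
\]
Independent draws with probabilities proportional to $L_i^\alpha$ attain this bound.
\item[(b)] If $\phi$ has growth $2$, $\phi(t)=\Theta(t^\alpha+t^\beta)$ on $(0,\infty)$, and $n\ge\veps^{-5}$, then
$N_\phi(n,\veps)=\Theta(1/\veps)$.
\item[(c)] If $\phi$ has growth $2$, $\phi(t)=O(\min(t^\alpha,t^\beta))$ on $(0,\infty)$ for some $\alpha>\beta\ge0$, and $n\ge\veps^{-5}$, then
\[
N_\phi(n,\veps)=\Theta\Bigl(\frac{\log n}{\veps}\Bigr).
\]
\end{enumerate}
The upper bounds hold for every $n\ge2$.
\end{theorem}

Parts (b) and (c) settle every loss of growth $2$ that is of order $t^\alpha$ near zero and $t^\beta$ near infinity. The number of rows is independent of $n$ exactly when $\alpha\le\beta$. Part (c) covers the Huber, Cauchy and Tukey losses. In particular, the Huber loss is harder than both of the powers from which it is built.

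The upper bound in (c) uses only the order of the lengths. \emph{Harmonic sampling} with integer parameter $s$ keeps the $i$-th longest row with probability $\min(1,s/i)$, independently for each $i$. It keeps at most $s(1+\ln n)$ rows in expectation.

\begin{theorem}\label{thm:harmonic}
For each $p\ge2$ there is a constant $C$ such that harmonic sampling with parameter $s\ge2$ has the following properties.
\begin{enumerate}
\item[(a)] For every loss of growth $p$, $\E[\cost(S)]\le(1+Cs^{-1/(p-1)})\OPT$.
\item[(b)] If $0<\veps<1$ and $s\ge C\veps^{-p}\log(2n)$, then with probability at least $1-1/n$, the inequality $\cost(S)\le(1+\veps)\OPT$ holds for all losses of growth $p$ simultaneously.
\end{enumerate}
\end{theorem}

The proof also locates a good line in the span. An \emph{$m$-term sum} is a nonzero vector $\sum\pm a_i/L_i$ with at most $m$ terms, repetitions allowed.

\begin{theorem}\label{thm:sums}
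For every loss of growth $p$ and $0<\veps<1$, some $O_p(1/\veps)$-term sum $y$ has $\cost(y)\le(1+\veps)\OPT$. For growth $2$, such a sum can be found with probability at least $1/3$ using $nd\,(2+\log n)^{O(1/\veps)}$ real operations and evaluations of $\phi$. For $\phi(t)=t^\alpha$ with $\alpha\le2$, $nd\,2^{O(1/\veps)}$ suffice.
\end{theorem}

Thus $O(1/\veps)$ well-chosen rows are always enough. Both the factor $\log n$ and the exponent $\alpha-1$ in Theorem~\ref{thm:main} come entirely from not seeing directions.

\subsection{Related work}
Length-squared sampling was introduced by Frieze, Kannan and Vempala~\cite{fkv04}, with an additive guarantee. For $\alpha=2$, Theorem~\ref{thm:main}(a) lowers the sample size in Theorem~\ref{thm:jk} to $O(1/\veps)$. That case needs only a variance computation, and our subject is the other losses.

For $t^\alpha$ with $\alpha\ge1$, Shyamalkumar and Varadarajan~\cite{sv12} showed that $O(\veps^{-1}\log\veps^{-1})$ rows span a $(1+\veps)$-optimal line. Their algorithm already draws rows according to a power of their length. So for powers, our contribution is the tight sample size and the guarantee in expectation, not the distribution. Deshpande and Varadarajan~\cite{dv07} treat higher rank by adaptive sampling. Woodruff and Yasuda~\cite{wy24} give small spanning sets for subspace approximation. They also determine, up to logarithms, the number of uniform samples needed for Euclidean power means, where the exponent $\alpha-1$ appears as well. Our lower bound for $\alpha>2$ is an analogue of theirs for lines. Lin, Mirrokni and Woodruff~\cite{lmw26} obtain strong coresets with $\veps^{-2}$ dependence, up to logarithms, from probabilities that depend on the directions of the rows.

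For losses such as Huber's, Clarkson and Woodruff~\cite{cw15} and Musco et al.~\cite{mmwy22} reduce line fitting to instances of size $\mathrm{poly}(\veps^{-1}\log n)$. These reductions also use directions. We know of no earlier length-based guarantee, or lower bound, for the Huber, Cauchy or Tukey loss.

We borrow several tools. Cohen~\cite{c15} showed that one sample, larger by a factor $\ln n$, serves all monotone functions of a weight; Fact~2 is a form of this. Our row weights are a finite-difference version of those in iteratively reweighted least squares. Dividing a row by its component along the optimal line comes from~\cite{jk19}, and the rounding to short sums is Maurey's empirical method. The lower bound in (c) is a multiscale version of the simplex example of Deshpande and Vempala~\cite{dv06}.

\section{Rank-$1$ approximation under a general loss}
The argument has three steps. First, reflecting a line in the optimal line shows that its excess cost is controlled by the angle between the two. Second, optimality forces a certain weighted average of the rows to point almost along the optimal line. Third, this average can be estimated by sampling with probabilities proportional to $\phi(\theta L_i)$, for a suitable $\theta$.

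Fix a loss of growth $p$ and put $\psi(x)=\phi(\sqrt x)=\chi(x^{p/2})$. Note that $\psi(x)>0$ for $x>0$. Discard zero rows. If $\OPT=0$, every row spans an optimal line, so assume $\OPT>0$. Let $v$ be an optimal unit vector and write
\[
a_i=h_iv+z_i,\qquad z_i\perp v,\qquad r_i=\norm{z_i}.
\]
Changing signs of rows, we may assume $h_i\ge0$. For $\delta\ge0$ define
\[
H(\delta)=\sum_i\psi(r_i^2+\delta h_i^2),\qquad \Delta(\delta)=H(\delta)-\OPT .
\]
The function $\Delta$ is continuous and nondecreasing, with $\Delta(0)=0$. Every line has cost at most $H(1)$. Let $\rho(u,v)$ be the sine of the angle between the lines spanned by $u$ and $v$. This is a metric on lines, being the operator norm of the difference of their projections. Let $\rho(S,v)$ be its minimum over nonzero $u$ in the span of $S$.

\medskip\noindent\textbf{Fact 1.} \emph{For $\lambda\ge1$, we have $\psi(\lambda x)\le\lambda^{p/2}\psi(x)$ and $\Delta(\lambda\delta)\le\lambda^{p/2}\Delta(\delta)$.}

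\begin{proof}
Concavity gives $\chi(y+\lambda' t)-\chi(y)\le\lambda'(\chi(y+t)-\chi(y))$ for $\lambda'\ge1$ and $y,t\ge0$. The case $y=0$ gives the first claim. For the second, let $f(x)=(r_i^2+xh_i^2)^{p/2}-r_i^p$. Then $f'(\lambda x)\le\lambda^{p/2-1}f'(x)$, and integration gives $f(\lambda\delta)\le\lambda^{p/2}f(\delta)$. Now take $y=r_i^p$ and $t=f(\delta)$, and sum over $i$.\qed
\end{proof}

\begin{lemma}\label{lem:reflect}
Every $u\ne0$ satisfies $\cost(u)\le\OPT+2(2p)^{p/2}\Delta(\rho(u,v)^2)$.
\end{lemma}
\begin{proof}
Bonami's two-point inequality~\cite{b70} states that for real $y,z$ and $p\ge2$,
\[
\tfrac12\bigl(|z+y|^p+|z-y|^p\bigr)\le\bigl(|z|^2+(p-1)|y|^2\bigr)^{p/2}.
\]
It also holds for vectors: for fixed norms the left side is an even convex function of $\langle z,y\rangle$, so it is largest for collinear vectors.

Let $\xi\perp v$. The distance from $a_i$ to the line of $v\pm\xi$ is at most $\norm{z_i\mp h_i\xi}$. Concavity and monotonicity of $\chi$ therefore give
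\[
\cost(v+\xi)+\cost(v-\xi)\le2H\bigl((p-1)\norm{\xi}^2\bigr).
\]
Since $\cost(v-\xi)\ge\OPT$, we get $\cost(v+\xi)\le\OPT+2\Delta(p\norm{\xi}^2)$.

Put $D=\rho(u,v)^2$. If $D\le1/2$, then $u$ is a multiple of some $v+\xi$ with $\norm{\xi}^2\le2D$. If $D>1/2$, we use $\cost(u)\le\OPT+\Delta(1)$. In both cases $\cost(u)\le\OPT+2\Delta(2pD)$, and Fact~1 applies.\qed
\end{proof}

For the next two lemmas fix $\delta\in(0,1]$ with $\Delta(\delta)>0$, and set
\[
m_i=r_i^2+\delta h_i^2,\qquad \Delta_i=\psi(m_i)-\psi(r_i^2),\qquad
\nu_i=\frac{\Delta_i}{\Delta(\delta)},\qquad \eta=\frac{\Delta(\delta)}{H(\delta)}.
\]
Then $\nu$ is a probability distribution, and $h_i>0$ on its support. Sums weighted by $\nu$ run over this support. We use the Euclidean norm
\[
\dn{y}^2=\langle y,v\rangle^2+\delta^{-1}\norm{y-\langle y,v\rangle v}^2 .
\]
For $h_i>0$ put $b_i=a_i/h_i$ and $R_i=\dn{b_i}$, so that $R_i^2=m_i/(\delta h_i^2)\ge1$. The weighted average that we shall estimate is $b=\sum_i\nu_ib_i$.

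\begin{lemma}\label{lem:balance}
\begin{enumerate}
\item[(i)] If $h_i>0$, then $\Delta_iR_i^2\le\frac p2\psi(m_i)$. Hence $\sum_i\nu_iR_i^2\le\frac{p}{2\eta}$.
\item[(ii)] There is $\kappa\ge1$, depending only on $p$, such that $\dn{y-b}\le\frac12$ implies $y\ne0$ and $\rho(y,v)\le\kappa\sqrt\delta$.
\end{enumerate}
\end{lemma}
\begin{proof}
(i) We have $r_i^2/m_i=1-R_i^{-2}$. Fact~1 and Bernoulli's inequality give
\[
\psi(r_i^2)\ge(1-R_i^{-2})^{p/2}\psi(m_i)\ge\bigl(1-\tfrac p2R_i^{-2}\bigr)\psi(m_i).
\]

(ii) Fix a row with $h_i>0$. For every $t\ge0$,
\begin{equation}\label{eq:secant}
\chi(t)-\chi(r_i^p)\le\Delta_i\Bigl(1+\frac{t-r_i^p}{m_i^{p/2}-r_i^p}\Bigr).
\end{equation}
Indeed, on $[r_i^p,m_i^{p/2}]$ the left side is at most $\Delta_i$, and outside this interval $\chi$ lies below its secant line.

Take $\xi\perp v$ with $\norm{\xi}^2=\delta$. Put $\tau=r_i/(\sqrt\delta h_i)$ and $x=\langle z_i,\xi\rangle/(\delta h_i)$, so that $|x|\le\tau$. For $t=\norm{z_i-h_i\xi}^p$, the fraction in~(\ref{eq:secant}) equals
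\[
T=\frac{(\tau^2+1-2x)^{p/2}-\tau^p}{(\tau^2+1)^{p/2}-\tau^p}.
\]
We claim that $1+T\le C_0-2x$, with $C_0$ depending only on $p$. If $\tau\le2$, the denominator is at least $1$, the numerator is at most $3^p$, and $|x|\le2$. If $\tau>2$, then $|1-2x|\le3\tau$ and $\tau^2+1-2x\in[\tau^2/4,9\tau^2/4]$. By Taylor's theorem the numerator is $\frac p2\tau^{p-2}(-2x+O_p(1))$. The denominator is $\frac p2\tau^{p-2}(1+O_p(\tau^{-2}))$, with a nonnegative error term. So $T=-2x+O_p(1)$, and the claim follows.

Write $b=v+g$, where $g=\sum_i\nu_iz_i/h_i\perp v$. Rows with $h_i=0$ are no farther from the line of $v+\xi$ than from that of $v$. Summing~(\ref{eq:secant}) over the other rows gives
\[
0\le\cost(v+\xi)-\OPT\le\Delta(\delta)\Bigl(C_0-\frac{2\langle g,\xi\rangle}{\delta}\Bigr).
\]
Choosing $\xi$ in the direction of $g$ shows that $\norm g\le C_0\sqrt\delta/2$. If $\dn{y-b}\le\frac12$, then $\langle y,v\rangle\ge\frac12$, and the part of $y$ orthogonal to $v$ has norm at most $(C_0+1)\sqrt\delta/2$. So $\kappa=C_0+1$ works.\qed
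\end{proof}

The distribution $\nu$ depends on $v$. We now replace it by one of the length-based distributions
\[
w^\theta_i=\frac{\phi(\theta L_i)}{\sum_j\phi(\theta L_j)},\qquad 0<\theta\le1 .
\]
Fix $K\ge1$. In the rest of this section, $C$, $c$ and $c'$ denote positive constants that depend only on $p$ and $K$.

\begin{lemma}\label{lem:sample}
Let $\theta=\min(1,\sqrt\delta\,\eta^{-1/p})$, and let $I_1,\dots,I_s$ be independent draws from a distribution $\mu\ge w^\theta/K$. If $s\ge C\eta^{-(p-1)}$, then with probability at least $1/2$ some $(288p/\eta)$-term sum $y$ of the drawn rows has $\rho(y,v)\le\kappa\sqrt\delta$.
\end{lemma}
\begin{proof}
On the support of $\nu$, put $\omega_i=\nu_i/\mu_i$ and $\sigma_i=L_i/h_i$. Let $\Gamma=\sum_i\nu_i\sigma_i$ and $M=48p/\eta$. The following construction uses $v$, and serves to show that the required sum exists.

\begin{framed}
\noindent\texttt{Combine}$(I_1,\dots,I_s)$
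\begin{enumerate}
\item For each $j$, with $i=I_j$: if $\nu_i=0$, set $X_j=0$ and $P_j=0$. Otherwise set $X_j=\omega_ib_i$, and independently draw a Poisson variable $P_j$ of mean $M\omega_i\sigma_i/(s\Gamma)$.
\item Set $\bar X=\frac1s\sum_jX_j$ and $y=\frac\Gamma M\sum_jP_j\,a_{I_j}/L_{I_j}$.
\end{enumerate}
\end{framed}

\emph{The weights.} Since $\theta\le1$, Fact~1 gives
\[
\sum_j\phi(\theta L_j)\le H(\theta^2)\le\OPT+\Delta(\delta)/\eta\le2H(\delta).
\]
Also $\phi(\theta L_i)\ge\psi(m_i)/\max(1,\eta R_i^p)$. For $\theta=1$ this holds because $L_i^2\ge m_i$. Otherwise it follows from Fact~1 and $\theta^2L_i^2\ge\theta^2h_i^2=m_i(\eta R_i^p)^{-2/p}$. With Lemma~\ref{lem:balance}(i) we obtain
\[
\omega_i\le\frac{pK\max(1,\eta R_i^p)}{\eta R_i^2}.
\]
As $R_i\ge1$, this implies
\begin{equation}\label{eq:weights}
\omega_iR_i^p\le pK\max\bigl(R_i^{p-2}/\eta,\;R_i^{2p-2}\bigr)\le pK\max(1/\eta,R_i^2)^{p-1}.
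\end{equation}

\emph{The average.} Let $q=p/(p-1)\in(1,2]$. We have $\E X_j=b$. By~(\ref{eq:weights}) and Lemma~\ref{lem:balance}(i),
\[
\E\dn{X_j}^q=\sum_i\nu_i(\omega_iR_i^p)^{q-1}\le(pK)^{q-1}\sum_i\nu_i\Bigl(\frac1\eta+R_i^2\Bigr)\le\frac{p\,(pK)^{q-1}}{\eta}.
\]
Symmetrisation with independent uniform signs, followed by Jensen's inequality over the signs, gives
\[
\E\Bigl|\sum_j(X_j-b)\Bigr|_\delta^q\le2^q\,\E\Bigl|\sum_j\pm X_j\Bigr|_\delta^q
\le2^q\,\E\Bigl(\sum_j\dn{X_j}^2\Bigr)^{q/2}\le4s\,\E\dn{X_1}^q .
\]
Thus $\E\dn{\bar X-b}^q\le(4p/\eta)(pK/s)^{1/(p-1)}$. For $C$ large enough, Markov's inequality yields $\Pr[\dn{\bar X-b}>\frac14]\le\frac16$.

\emph{The rounding.} Given the draws, $y$ has mean $\bar X$. The variance of a Poisson variable equals its mean, and $\dn{a_i/L_i}=R_i/\sigma_i$. Hence
\[
\E\dn{y-\bar X}^2=\frac1M\Bigl(\sum_i\nu_i\sigma_i\Bigr)\Bigl(\sum_i\nu_i\frac{R_i^2}{\sigma_i}\Bigr)
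\le\frac1M\sum_i\nu_iR_i^2\le\frac1{96}.
\]
The first inequality is Chebyshev's sum inequality. It applies because $R_i^2/\sigma_i=\sigma_i/\delta-(1/\delta-1)/\sigma_i$ increases with $\sigma_i$. So $\Pr[\dn{y-\bar X}>\frac14]\le\frac16$. Finally $\E\sum_jP_j=M$, so $\Pr[\sum_jP_j>6M]\le\frac16$.

Outside these three events, Lemma~\ref{lem:balance}(ii) shows that $(M/\Gamma)y$ is the required sum.\qed
\end{proof}

A bound in expectation must also control rare, very expensive samples, so we need all values of $\theta$. Call a random set $S$ an \emph{$(s,K)$-sample} if, for each $\theta\in(0,1]$, it can be coupled so as to contain $s$ independent draws from some distribution $\mu$ with $w^\theta/K\le\mu\le Kw^\theta$. The coupling may depend on $\theta$.

\begin{lemma}\label{lem:expect}
If $S$ is an $(s,K)$-sample and $s\ge2$, then
\[
\E[\cost(S)]\le(1+Cs^{-1/(p-1)})\OPT .
\]
\end{lemma}
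\begin{proof}
Let $Z=\Delta(\rho(S,v)^2)/\OPT$. By Lemma~\ref{lem:reflect} it is enough to bound $\E Z$. Fix $x>0$. If $x\,\OPT\ge\Delta(1)$, then $Z\le x$ always, and both tail bounds for $Z$ below are trivial. Otherwise choose $\delta\in(0,1)$ with $\Delta(\delta)=x\,\OPT$, so that $\eta=x/(1+x)$.

Applying Lemma~\ref{lem:sample} to disjoint batches of draws gives
\begin{equation}\label{eq:tail}
\Pr[\rho(S,v)>\kappa\sqrt\delta]\le2\exp\bigl(-cs\min(x,1)^{p-1}\bigr).
\end{equation}
By Fact~1, the right side also bounds $\Pr[Z>\kappa^px]$.

Now let $x\ge x_0:=2^{p/2+1}K$, and use the draws for $\theta=\sqrt\delta$. Call row $i$ \emph{far} if $r_i>\theta L_i$. If $Z>x$, then all $s$ draws are far. The far rows contribute at most $\OPT$ to $W=\sum_i\phi(\theta L_i)$. On the other hand, Fact~1 gives $\psi(m_i)\le2^{p/2}(\phi(r_i)+\phi(\theta L_i))$. Hence $(1+x)\OPT\le2^{p/2}(\OPT+W)$, and so $W\ge2^{-p/2-1}x\,\OPT$. Each draw is therefore far with probability at most $x_0/x$, and $\Pr[Z>x]\le(x_0/x)^s$.

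The two tail bounds give
\[
\E Z\le\int_0^{2x_0}2e^{-c'sx^{p-1}}\,dx+\int_{2x_0}^\infty(x_0/x)^s\,dx\le Cs^{-1/(p-1)},
\]
as required.\qed
\end{proof}

\noindent\textbf{Fact 2.} \emph{Harmonic sampling with parameter $s$ gives an $(s,1)$-sample for every loss.}

\begin{proof}
Order the rows by decreasing length, so that $w=w^\theta$ is nonincreasing. Put $w_{n+1}=0$. Let $T$ contain each $i$ independently with probability $1/i$. The largest element of $T\cap\{1,\dots,m\}$ equals $i\le m$ with probability $\frac1i\prod_{j=i+1}^m(1-\frac1j)=\frac1m$. Choose $m$ independently of $T$, with probability $m(w_m-w_{m+1})$. Then this element has distribution $w$.

The union of $s$ independent copies of $T$ contains each $i$ independently with probability $1-(1-1/i)^s\le\min(1,s/i)$. So it can be coupled to lie inside the harmonic sample.\qed
\end{proof}

\subsubsection*{Proof of Theorem~\ref{thm:harmonic}(a) and the upper bounds in Theorem~\ref{thm:main}.}
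Fact~2 and Lemma~\ref{lem:expect} give Theorem~\ref{thm:harmonic}(a), and with $p=2$ the upper bound in Theorem~\ref{thm:main}(c). For $\phi(t)=t^\alpha$, every $w^\theta$ is proportional to $L_i^\alpha$. So $s$ such draws form an $(s,1)$-sample, and we take $p=\max(2,\alpha)$.

For part (b), make $s$ draws proportional to $L_i^\alpha$ and $s$ draws proportional to $L_i^\beta$. These can be coupled to contain $s$ independent draws from any mixture of the two distributions. The distribution proportional to $(\theta L_i)^\alpha+(\theta L_i)^\beta$ is such a mixture, and it is within a constant factor of $w^\theta$.\qed

\subsubsection*{Proof of Theorem~\ref{thm:sums}.}
Let $x=\veps/\bigl(2(2p)^{p/2}(3\kappa)^p\bigr)$. If $x\,\OPT\ge\Delta(1)$, every line is $(1+\veps)$-optimal. Otherwise choose $\delta\in(0,1)$ with $\Delta(\delta)=x\,\OPT$. By Lemma~\ref{lem:reflect} and Fact~1,
\begin{equation}\label{eq:good}
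\rho(u,v)\le3\kappa\sqrt\delta\quad\Longrightarrow\quad\cost(u)\le(1+\veps)\OPT .
\end{equation}
Lemma~\ref{lem:sample} supplies an $m$-term sum within $\kappa\sqrt\delta$ of $v$, where $m=\lceil576p/x\rceil$.

For $p=2$, an $(s,1)$-sample $S$ with $s=O(1/\veps)$ contains the rows of such a sum with probability at least $1/2$. The algorithm evaluates all $m$-term sums from $S$ and returns the cheapest. Their number is at most $\binom{2|S|+m}{m}\le(e+2e|S|/m)^m$. For powers, $|S|=O(m)$. For harmonic sampling, $|S|=O(m(1+\log n))$ with probability at least $9/10$, and we stop if this fails.\qed

\subsubsection*{Proof of Theorem~\ref{thm:harmonic}(b).}
Keep $x$ and $m$ from the previous proof. They depend only on $p$ and $\veps$. We may ignore losses for which every sampled row spans a $(1+\veps)$-optimal line. For each other loss $\phi$, fix $v_\phi$, $\delta_\phi$ and an $m$-term sum $y_\phi$ with $\rho(y_\phi,v_\phi)\le\kappa\sqrt{\delta_\phi}$ as above. By~(\ref{eq:tail}) and the triangle inequality, the event
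\[
\mathcal{G}_\phi=\bigl\{\rho(S,y_\phi)\le2\kappa\sqrt{\delta_\phi}\bigr\}
\]
fails with probability at most $2\exp(-csx^{p-1})$.

There are at most $(2n+1)^m$ possible sums $y_\phi$. The events belonging to one sum are nested. Since $S$ takes finitely many values, their intersection is one of them. So all the events $\mathcal{G}_\phi$ hold together, except with probability
\[
2(2n+1)^m\exp(-csx^{p-1})\le1/n .
\]
In that case $\rho(S,v_\phi)\le3\kappa\sqrt{\delta_\phi}$ for every $\phi$, and~(\ref{eq:good}) applies.\qed

\section{Lower bounds}
Fix a length-based rule with $\E|S|\le s$, where $s\ge1$, that achieves the factor $1+\veps$. In each construction we first fix the lengths, which determines the distribution of $S$. We then choose the directions.

\begin{lemma}\label{lem:lowpower}
If $\phi(t)=t^\alpha$ with $\alpha\ge2$, then $s\ge\min\bigl(n/2,\frac14(8\veps)^{-(\alpha-1)}\bigr)$.
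\end{lemma}
\begin{proof}
Suppose $s\le n/2$, and let all rows have unit length. Let $B$ consist of the $\lfloor n/(2s)\rfloor$ rows least likely to be chosen. Then $S$ misses $B$ with probability at least $1/2$, and $f=|B|/n\ge1/(4s)$.

Place the rows outside $B$ along one line in the plane, and those of $B$ at a small angle $\vartheta$ from it. If $S$ misses $B$, then $\cost(S)\ge nf\sin^\alpha\vartheta$. Put $x=\frac12f^{1/(\alpha-1)}$, so that $x^\alpha\le fx/2$. As $\vartheta\to0$, the line at angle $x\vartheta$ shows that
\[
\OPT\le(1+o(1))\,n\vartheta^\alpha\bigl(x^\alpha+f(1-x)^\alpha\bigr)\le(1+o(1))\,nf\vartheta^\alpha(1-x/2).
\]
The expected ratio is thus at least $1+x/4-o(1)$. Hence $\veps\ge x/4$, which is the claim.\qed
\end{proof}

\begin{lemma}\label{lem:lowlog}
Let $\phi$ have growth $2$, let $\veps$ be sufficiently small, and let $n\ge\veps^{-5}$. Then $s=\Omega(1/\veps)$. If also $\phi(t)\le K\min(t^\alpha,t^\beta)$ for all $t>0$, with $\alpha>\beta\ge0$, then $s=\Omega(\veps^{-1}\log n)$.
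\end{lemma}
\begin{proof}
Here $\psi$ is concave, positive on $(0,\infty)$, and tends to $0$ at $0$. After rescaling its argument we may assume that $\gamma=\psi(2)-\psi(1)>0$. Concavity gives $\gamma\le\psi(1)$ and
\begin{equation}\label{eq:slope}
\psi(1+x)\ge\psi(1)+\gamma x\qquad(0\le x\le1).
\end{equation}

\emph{The lengths.} We begin with the second claim. Since $\alpha>\beta$, we can fix a large $G$ and an integer $B$ with $2(2G)^\beta\le B\le\frac12(G/2)^\alpha$. Let $n_0=\lceil\sqrt n\rceil$ and $J=\lfloor\log_B(n/n_0)\rfloor=\Theta(\log n)$. For $0\le l<J$, class $l$ has $n_l=n_0B^l$ rows of length $\ell_l=2^JG^{J-l}$. All remaining rows are zero and are ignored.

Let $s_l$ be the number of rows of class $l$ in $S$, and put $Y_j=\sum_ls_l4^{-|l-j|}$. Since $\sum_jY_j\le2|S|$, we can fix a class $j$ with $\E Y_j\le2s/J$.

\emph{The directions.} Let $e_0,e_1,\dots,e_n$ be orthonormal. For row $i$ in class $l$, set
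\[
a_i=h_ie_0+r_ie_i,\qquad r_i=2^{|l-j|}\,\ell_l/\ell_j,\qquad h_i=\sqrt{\ell_l^2-r_i^2}.
\]
This is well defined, as $r_i\le\ell_l/2$. Use $\phi(t)\le Kt^\alpha$ for $l\ge j$ and $\phi(t)\le Kt^\beta$ for $l<j$. By the choice of $B$, class $l$ contributes at most $Kn_j2^{-|l-j|}$ to $F=\cost(e_0)$. Therefore
\[
\OPT\le F\le3Kn_j .
\]

\emph{The sampled span.} Let $y=\sum_{i\in S}c_ia_i$ be a unit vector, and let $y_0=\langle y,e_0\rangle$. By Cauchy--Schwarz,
\[
y_0^2\le\Bigl(\sum_{i\in S}\frac{h_i^2}{r_i^2}\Bigr)\Bigl(\sum_{i\in S}c_i^2r_i^2\Bigr)\le\ell_j^2Y_j(1-y_0^2),
\]
so $1-y_0^2\ge1/(1+\ell_j^2Y_j)$. A row $i\notin S$ has squared distance $r_i^2+h_i^2(1-y_0^2)$ from the line of $y$. This is always at least $r_i^2$. In class $j$, where $r_i=1$ and $h_i^2\ge\ell_j^2/2$, it is at least $1+\frac1{2(1+Y_j)}$. The same bounds hold for $y=0$.

By~(\ref{eq:slope}), each row outside $S$ thus pays at least $\phi(r_i)$, plus $\frac{\gamma}{2(1+Y_j)}$ if it is in class $j$. For any row, this amount is at most $2\phi(r_i)\le2F/n_0$. Summing over all rows and subtracting those in $S$ gives
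\[
\cost(S)\ge F+\frac{\gamma n_j}{2(1+Y_j)}-\frac{2|S|F}{n_0}.
\]
Since $\E[\cost(S)]\le(1+\veps)F$, Jensen's inequality yields
\[
\frac{\gamma}{6K(1+2s/J)}\le\veps+\frac{2s}{\sqrt n}.
\]
If $s\ge\veps\sqrt n$, then $s\ge n^{1/10}/\veps=\Omega(J/\veps)$. Otherwise the right side is at most $3\veps$, and again $s=\Omega(J/\veps)$ for small $\veps$.

For the first claim use a single class, with $J=1$ and $\ell_0=2$. Then $F=n_0\phi(1)$, and the same argument applies with $K=\phi(1)$.\qed
\end{proof}

Lemmas~\ref{lem:lowpower} and~\ref{lem:lowlog} give all the lower bounds in Theorem~\ref{thm:main}, which is now proved.

\section{Conclusion and Open Problems}
Choosing rows by length costs only a constant factor in sample size for $t^\alpha$ with $\alpha\le2$. It costs a factor $\veps^{-(\alpha-2)}$ for larger powers, and a factor $\log n$ for the standard robust losses. We have not resolved the following questions.
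\begin{enumerate}
\item Can $O(\veps^{-1}\log n)$ rows serve all losses of growth $2$ simultaneously? Theorem~\ref{thm:harmonic}(b) uses the square of this number.
\item Which losses without power-law behaviour at zero and infinity admit a sample size independent of $n$?
\item For $p>2$, is there a loss of growth $p$ that needs $\Omega(\veps^{-(p-1)}\log n)$ rows? Our lower bounds establish the two factors only separately.
\end{enumerate}

\end{document}
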